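# Four Visits per Subject Generically Identify a Dynamical Factor Model with Four or More Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The usual estimate of dynamical correlation requires enough measurements to reconstruct every trajectory. We ask how many visits are needed when $p$ observed curves are mixtures of $q$ latent curves whose dynamical correlation matrix is the same for all subjects (the PARAFAC2 model). Levels, amplitudes and shapes otherwise vary freely among subjects, and visits occur at independent random times.

For every $q\ge4$, four visits per subject identify the loadings and the latent correlations, without rotational indeterminacy, unless the correlations and the fourth moments of the amplitudes fall in a null set. Under moment conditions, a minimum distance estimator is then asymptotically normal at rate $n^{-1/2}$. This rate requires an error covariance that is known, or is diagonal with $p\ge2q+1$ and loadings in general position.

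The number four cannot be lowered. If no latent correlation or first-order partial correlation vanishes, there are smooth models with different correlation matrices that three visits cannot distinguish. With $N\ge8$ visits, enough subjects, and amplitudes that have a density, an explicit spectral estimator attains the rate $(nN)^{-1/2}$ for every $q\ge2$ and every positive definite correlation matrix, under the same error conditions and stronger moment conditions.

KEY WORDS: Dynamical correlation; Identifiability; Incidental parameters; PARAFAC2; Rotation problem; Sparse longitudinal data.

## 1. INTRODUCTION

Dubin and Müller (2005) measured the co-movement of two longitudinal responses by removing each subject's level, scaling the remaining curves to unit norm, and averaging their inner product over subjects. They proposed factor analysis of the resulting *dynamical correlation matrix*, noting that the dynamic factor analysis of Molenaar (1985) dealt with one individual at a time.

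Two difficulties remain in this program. A single averaged matrix determines factors only up to rotation. In addition, each subject's curves must be reconstructed, so the theory requires a diverging number of visits, and the authors advise against using the method with three or four.

The first difficulty can be addressed by exploiting differences among subjects. In the PARAFAC2 model of Harshman (1972), latent curves have subject-specific shapes and amplitudes but a common correlation matrix. The model has been applied to multisubject time series (Timmerman and Kiers, 2003) and to health records (Perros *et al.,* 2017); see Roald *et al.* (2022) for further references. Harshman and Lundy (1996) proved uniqueness, under rank conditions, from $\binom{q+3}{4}$ within-subject cross-product matrices. For two factors this was sharpened by ten Berge and Kiers (1996), and the simulations of Kiers, ten Berge, and Bro (1999) suggest that far fewer matrices suffice in general. Wang *et al.* (2026) treat a related model with uncorrelated factors.

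These results take the within-subject matrices as known, so the second difficulty persists. With four visits, a subject's sample covariance matrix has rank at most three, however large $q$ is, and the amplitudes are incidental parameters (Neyman and Scott, 1948). Pooling subjects recovers covariance functions from sparse designs (Yao, Müller, and Wang, 2005), but it does not in general recover the law of a non-Gaussian curve (Zhu and Wang, 2023).

We show that both difficulties can be overcome with a number of visits that does not depend on the number of factors. For $q\ge4$, four visits identify the model outside a null set of correlations and amplitude moments, and the corresponding statement for three visits is false. No Gaussianity, independence of factors, or pattern of zero loadings is assumed. We know of no earlier identification theorem for this model with fewer visits than factors.

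Section 2 defines the model and gives the negative result. Section 3 treats identification and estimation from four visits. Section 4 contains the estimator for eight or more visits and extensions to other designs. Section 5 lists what remains open. The theorems are proved in the Appendix.

## 2. DEFINING THE DYNAMICAL FACTOR MODEL

Let $w$ be a probability density on $[0,1]$ and write $\langle f,g\rangle=\int fgw$. Until Section 4.2, any population mean function is taken to be constant, or known and subtracted. The $p$ curves of subject $i$ are

$$f_i(t)=M_i+AD_iz_i(t),\qquad \langle z_{ia},1\rangle=0,\qquad \langle z_{ia},z_{ib}\rangle=\Phi_{ab},\quad 1\le a,b\le q. \tag{1}$$

The loading matrix $A$ is $p\times q$, with rank $q\ge2$ and columns of unit length. The positive definite correlation matrix $\Phi$ is the dynamical correlation matrix of the latent curves. The level $M_i\in\mathbb R^p$, the amplitudes $d_i\in(0,\infty)^q$ with $D_i=\mathrm{diag}(d_i)$, and the shapes $z_i$ are random. Their joint law is restricted only by (1).

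We observe $n$ independent and identically distributed subjects at $N$ visits each,

$$Y_{ij}=f_i(T_{ij})+e_{ij},\qquad j=1,\dots,N. \tag{2}$$

Given the subject, the pairs $(T_{ij},e_{ij})$ are independent and identically distributed, so visits are labeled in random order. The time $T_{ij}$ has density $w$. The error has mean zero given the subject and the time, and covariance $\Delta_i$ given the subject. Consequently, given the subject, the $Y_{ij}$ are independent with mean $M_i$ and covariance

$$S_i=AD_i\Phi D_iA^T+\Delta_i. \tag{3}$$

Theorems 2 and 3 use only this consequence and require no smoothness. They assume one of the following conditions.

(E1) $\Delta_i$ equals a known matrix $\Delta$, possibly zero.

(E2) $\Delta_i$ is diagonal, unknown, and may vary arbitrarily among subjects. Moreover, $p\ge2q+1$ and any $q$ rows of $A$ are linearly independent.

A *relabeling* permutes the factors and changes their signs. We say that $N$ visits *identify* $(A,\Phi)$ if every model with the same $q$, the same error condition, and the same law of $(T_{ij},Y_{ij})_{j\le N}$ has the same $(A,\Phi)$ up to relabeling. The subject index is dropped when it is not needed.

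Three visits can fail even when $A$ is known and there is no noise.

**Theorem 1.** *Let $q\ge2$, let $A$ be any loading matrix, and suppose that*

$$\Phi_{ab}\ne0\quad\text{and}\quad\Phi_{bc}\neq\Phi_{ab}\Phi_{ac}\qquad\text{for distinct indices } a,b,c. \tag{4}$$

*Put $\Phi_\tau=(1-\tau)\Phi+\tau I$, and fix any density with compact support in $(0,\infty)^q$. For all $\tau$ near $0$ there are laws $P_\tau$ satisfying (1) with parameters $(A,\Phi_\tau)$ such that:*

*(i) the amplitudes have the given density under $P_0$;*

*(ii) the curves have expectation zero and are infinitely differentiable, with each derivative uniformly bounded;*

*(iii) for all $t_1,t_2,t_3$, the law of $(f(t_1),f(t_2),f(t_3))$ does not depend on $\tau$.*

For $q=2$, condition (4) just says that $\Phi_{12}\ne0$. Adding independent errors preserves (iii), so no estimator based on three visits is consistent for $\Phi$ throughout the model.

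## 3. ESTIMATION FROM FOUR VISITS

Define

$$Z_1=\tfrac12(Y_1-Y_2)(Y_1-Y_2)^T,\qquad Z_2=\tfrac12(Y_3-Y_4)(Y_3-Y_4)^T .$$

Given the subject, these matrices are independent with mean $S$. Four visits therefore determine $E(S)$ and $E(S\otimes S)$.

We next remove $\Delta$. Let $\Gamma=AE(D\Phi D)A^T$, which has the same column space as $A$. Under (E1), $\Gamma=E(S)-\Delta$. Under (E2), $\Gamma$ agrees with $E(S)$ off the diagonal. As in Anderson and Rubin (1956), its diagonal is then given by

$$\Gamma_{jj}=\Gamma_{jJ}\Gamma_{IJ}^{-1}\Gamma_{Ij},$$

where $I,J$ are fixed disjoint sets of $q$ indices that exclude $j$.

Let the columns of $O$ be an orthonormal basis of the column space of $\Gamma$. Under (E1), put $L(S)=O^T(S-\Delta)O$. Under (E2), let $L(S)$ be the symmetric matrix $C$ minimizing the off-diagonal sum of squares of $S-OCO^T$. This minimizer is unique. Indeed, a nonzero diagonal matrix $OCO^T$ would place a coordinate vector in the column space of $A$, whereas $A$ retains rank $q$ when any row is deleted.

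In both cases $L$ is an affine map determined by the law of the data, and

$$C:=L(S)=BD\Phi DB^T,\qquad B=O^TA. \tag{5}$$

Let $\nu_{abcl}=E(d_ad_bd_cd_l)$, a symmetric array with $\binom{q+3}{4}$ distinct entries. The observable tensor

$$W=E\{L(Z_1)\otimes L(Z_2)\}=E(C\otimes C)=:F(B,\Phi,\nu)$$

is a polynomial function of $(B,\Phi,\nu)$. When $B=I$, its entries are $W_{ab,cl}=\Phi_{ab}\Phi_{cl}\nu_{abcl}$, and hence

$$\Phi_{ab}=\mathrm{sign}(W_{aa,ab})\,(W_{ab,ab}/W_{aa,bb})^{1/2}. \tag{6}$$

Thus four visits determine $\Phi$ whenever the loadings are known. The main problem is to show that $W$ also determines $B$.

Let $\Xi$ be the set of triples $(B,\Phi,\nu)$ in which $B$ is nonsingular with unit columns, $\Phi$ is a positive definite correlation matrix, and $\nu$ is a symmetric array with positive entries. Estimate $\Gamma$ by substituting sample means, and let $\hat O$ contain the leading $q$ eigenvectors of the estimate. This gives $\hat L$. Let $\hat W$ be the sample mean of $\hat L(Z_{i1})\otimes\hat L(Z_{i2})$, symmetrized in its two factors. With the Frobenius norm, define

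$$(\hat B,\hat\Phi,\hat\nu)=\mathop{\mathrm{argmin}}_{\xi\in\Xi}\|\hat W-F(\xi)\|,\qquad \hat A=\hat O\hat B. \tag{7}$$

**Theorem 2.** *For each $q\ge4$ there is a Lebesgue null set $\mathcal E_q$ of pairs $(\Phi,\nu)$, depending only on $q$, with the following property. Suppose that (E1) or (E2) holds and $(\Phi,\nu)\notin\mathcal E_q$.*

*(i) If $E\|Y_1-Y_2\|^4<\infty$, then four visits identify $(A,\Phi)$.*

*(ii) If $E\|Y_1-Y_2\|^8<\infty$, then the minimum in (7) is attained with probability tending to one. After relabeling, $n^{1/2}(\hat A-A,\hat\Phi-\Phi)$ converges in distribution to a centered normal vector.*

The identification is global, and competing models need not avoid $\mathcal E_q$. The exceptional set involves neither the loadings nor the laws of the levels and shapes. Theorem 1 shows that no such null set exists for three visits, because the fourth moments of compactly supported densities fill a set with nonempty interior.

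The proof uses tangent hyperplanes to the image of $F$, an approach to uniqueness developed for secant varieties by Chiantini and Ciliberto (2002). Here such a hyperplane gives a quartic form on $\mathbb R^q$ that is singular at the loading vectors of every competing model. We show that the quartic can be chosen to be singular only in the $q$ true directions.

## 4. EXTENSIONS INCLUDING MORE VISITS AND UNMATCHED TIMES

### 4.1 An explicit estimator from eight visits

With eight visits, linear algebra can replace the nonconvex minimization in (7). Divide each subject's visits into $\lfloor N/8\rfloor$ blocks of eight. Each block supplies conditionally independent matrices $Z_1,\dots,Z_4$. For $k\le4$, averaging $Z_1\otimes\cdots\otimes Z_k$ over blocks and subjects estimates $n^{-1}\sum_iS_i^{\otimes k}$.

Construct $\hat O$ and $\hat L$ as before. For a polynomial $G$ of degree at most four, write $\mathrm{ave}(G)$ for the resulting estimate of $n^{-1}\sum_iG(C_i)$. Give quadratic forms in $C$ the Frobenius inner product of their coefficient tensors. Put $\delta=(nN)^{-1/4}$, and for a $q\times q$ matrix $X$ define

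$$\partial_Xg(C)=\nabla g(C)\cdot(XC+CX^T).$$

1. On the space of quadratic forms in $C$, diagonalize the bilinear form $\mathrm{ave}(gg')$. Let $\hat\Pi$ project onto the eigenvectors with eigenvalues below $\delta$.

2. Let $\hat{\mathcal T}$ be the span of the $q$ right singular vectors of $X\mapsto(I-\hat\Pi)\partial_X\hat\Pi$ with the smallest singular values.

3. Draw a $p\times p$ matrix $X_0$ of independent standard normal entries, and project $\hat O^TX_0\hat O$ onto $\hat{\mathcal T}$. Let $\hat B$ contain the unit eigenvectors of the result, and put $\hat A=\hat O\hat B$.

4. Write $C^*=\hat B^{-1}C\hat B^{-T}$. Put $\hat\Phi_{ab}=0$ if $|\mathrm{ave}(C^*_{ab})|<\delta$. Otherwise put

$$\hat\Phi_{ab}=\mathrm{sign}\{\mathrm{ave}(C^*_{ab})\}\left[\mathrm{ave}\{(C^*_{ab})^2\}\big/\mathrm{ave}(C^*_{aa}C^*_{bb})\right]^{1/2}.$$

If a step is undefined, return any fixed value.

**Theorem 3.** *Let $q\ge2$ and let $\Phi$ be any positive definite correlation matrix. Suppose that (E1) or (E2) holds, $d$ has a density, and $E\|Y_1-Y_2\|^{16}<\infty$. If $N\ge8$, $n\ge\binom{q+3}{4}$ and $nN\to\infty$, then, after relabeling,*

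$$\|\hat A-A\|+\|\hat\Phi-\Phi\|=O_p\{(nN)^{-1/2}\}.$$

Either $n$ or $N$ may stay bounded, and the algorithm uses only matrices of size polynomial in $p$. The rate for $A$ cannot be improved uniformly. With nonsingular Gaussian errors, changing $A$ by $\eta$ while keeping the latent curves fixed gives Kullback–Leibler divergence $O(nN\eta^2)$.

The bound on $n$ comes from the fourth-order rank condition of Harshman and Lundy (1996). Eliminating subject effects through exact moment restrictions is in the spirit of Bonhomme (2012), and recovering a hidden basis from infinitesimal symmetries follows Kayal (2012).

### 4.2 Unmatched times and unknown mean functions

The identification in Theorem 2(i) holds for more general designs if the curves are continuous in fourth mean. Add an unknown continuous function $\mu(t)$ to (1), with the normalization $E\{Dz(t)\}=0$. Suppose each response is measured four times, either at common visits or at its own independently drawn times. The times have a positive density and are independent of the subject. Replace (E1) and (E2) by the assumption that, given the subject and the times, errors are centered and independent across visits, with finite fourth moments.

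For $r\le4$, the conditional expectation of $Y_{1,k_1}\cdots Y_{r,k_r}$ given the times is $E\{f_{k_1}(t_1)\cdots f_{k_r}(t_r)\}$. These moment functions are identified almost everywhere, and hence everywhere by continuity. With $\tilde f=f-Ef$,

$$AD\Phi DA^T=\tfrac12\iint\{\tilde f(s)-\tilde f(t)\}\{\tilde f(s)-\tilde f(t)\}^Tw(s)w(t)\,ds\,dt .$$

The first two moments of this matrix are therefore identified, and so are $\Gamma$ and $W$. The proof of Theorem 2(i) uses nothing else. For $p\ge q\ge4$ and $(\Phi,\nu)\notin\mathcal E_q$, it follows that $(A,\Phi)$ is identified in this setting as well. We do not claim a rate here.

## 5. DISCUSSION

For four or more factors, four is the smallest number of visits at which model (1) is identified outside a null set of correlations and amplitude moments. The assumption that supports this result is that subjects share their latent dynamical correlations. Their observed dynamical correlations may still differ widely, because their amplitudes differ. We also assume that visit times are uninformative.

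Several questions remain open. For $q=2,3$, the tensor $W$ has fewer entries than there are parameters, and our results place the required number of visits only between four and eight. The set $\mathcal E_q$ is not explicit, so Theorem 2 does not settle lower-dimensional families such as independent amplitudes, although Theorem 3 covers them when densities exist. Theorem 1 concerns $\Phi$ and leaves open whether three visits can identify the loadings alone. Finally, we have no polynomial-time algorithm for four visits, and we have not studied the finite-sample behavior of the estimators, which involve high moments.

## APPENDIX

Write $V_\Phi=\{D\Phi D: D\text{ diagonal}\}$.

### A.1. Proof of Theorem 1.

We first show that cubic polynomials in a subject's first two moments cannot detect a rescaling of the correlations. We then construct curves for which three visits reveal only such polynomials. Below, $m\in\mathbb R^q$ and $R$ is a symmetric $q\times q$ matrix.

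**Lemma 1.** *Assume (4). If a polynomial $G(m,R)$ of degree at most three vanishes at $(m,C+mm^T)$ for all $m$ and all $C\in V_\Phi$, then it also does so for all $C\in V_{\Phi_\tau}$ and all $\tau$.*

*Proof.* Let $\mathcal G$ be the space of polynomials $\tilde G(m,C)=G(m,C+mm^T)$ obtained from such $G$. The substitution

$$(m,R)\mapsto(m+u,\;R+um^T+mu^T+uu^T)$$

is affine and fixes $C$. Hence $\mathcal G$ is closed under translation of $m$, and therefore under differentiation in $m$. It is also closed under $(m,C)\mapsto(Dm,DCD)$.

We may thus assume that each index occurs the same number of times in all monomials of $\tilde G$. Let $\omega\le6$ be the total number of indices, counting one for $m_a$ and two for $C_{ab}$. The coefficient in $\tilde G$ of each monomial in $m$ vanishes on $V_\Phi$. Since $\Phi$ has no zeros, $V_\Phi$ spans the symmetric matrices, so coefficients of degree at most one in $C$ are zero. This disposes of $\omega\le3$.

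If $\omega=4$, then $\tilde G=g(C)$ is a quadratic form. The term of degree four in $G=g(R-mm^T)$ is $g(mm^T)$, which must vanish. Thus the coefficients of $g$ sum to zero, and this excludes the index patterns $aaaa$ and $aaab$. For the patterns $aabb$ and $aabc$, it leaves multiples of

$$C_{ab}^2-C_{aa}C_{bb}\qquad\text{and}\qquad C_{ab}C_{ac}-C_{aa}C_{bc}.$$

Neither vanishes on $V_\Phi$, by $|\Phi_{ab}|<1$ and (4). Only four distinct indices remain, and then $g(D\Phi_\tau D)=(1-\tau)^2g(D\Phi D)=0$.

If $\omega=5$, then $\tilde G=\sum_am_ag_a(C)$. Each $g_a=\partial\tilde G/\partial m_a$ is covered by the case $\omega=4$.

If $\omega=6$, then $G=g(R)$ is a cubic form, and $\tilde G=g(C)+\nabla g(C)\cdot mm^T$, the other terms being zero. Differentiating twice in $m$ shows that the first partial derivatives of $g$ belong to $\mathcal G$, with $\omega=4$. They therefore vanish on $V_{\Phi_\tau}$. By Euler's identity, so does $g$. □

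**Lemma 2.** *Let $s^\circ=(m^\circ,R^\circ)$, where $R^\circ-m^\circ(m^\circ)^T$ is positive definite. For $s=(m,R)$ in a neighborhood of $s^\circ$, there are laws $K_s$ on smooth curves $x:[0,1]\to\mathbb R^q$, with each derivative uniformly bounded, such that*

$$\int xw=m,\qquad\int xx^Tw=R\qquad\text{almost surely.}$$

*For any $t_1,t_2,t_3$ and any Borel set $H$, the probability $K_s\{(x(t_1),x(t_2),x(t_3))\in H\}$ is a polynomial in $s$ of degree at most three.*

*Proof.* We first write a number $\sigma\in(4,6)$ as a sum of ten random numbers in $[0,1]$, using the modular device for limited independence (see Joffe, 1974). Let $U_1,U_2,U_3$ be independent uniform variables on $[0,1)$, and let $U_4$ be the fractional part of $\sigma-U_1-U_2-U_3$. Any three of the $U_j$ are independent and uniform. The number $J=\sigma-\sum U_j$ is an integer between $0$ and $6$. Append six binary variables, placing $J$ ones uniformly at random. The ten variables sum to $\sigma$.

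Select $r$ of the $U_j$ and $l$ of the binary variables, with $r+l\le3$. Given all the $U_j$, the probability of a specified binary pattern with $u$ ones is

$$(J)_u(6-J)_{l-u}/(6)_l,$$

where subscripts denote falling factorials. Substitute $J=\sigma-\sum U_j$ and expand. Each resulting term, together with the selected $U_j$, involves at most three uniform variables, whose joint law does not depend on $\sigma$. The joint law of the selected variables is therefore polynomial in $\sigma$, of degree at most $l$.

Now let $k$ be the dimension of $s$, and divide $[0,1]$ into $10k$ intervals of equal $w$-probability. On each interval, renormalize $w$ and choose smooth functions $\varphi,\eta_1,\dots,\eta_q$ supported in the interior. Take $\varphi$ to have mean one and mean square $\kappa$ close to one. Take the $\eta_a$ orthonormal, and orthogonal to $1$ and $\varphi$. For $s'=(m',R')$ near $s^\circ$, the piece

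$$m'\varphi(t)+\{R'-\kappa m'(m')^T\}^{1/2}\eta(t)$$

has first and second moments $s'$ on that interval.

Fix a small $\epsilon>0$ and put $\sigma_\alpha=5+10k(s-s^\circ)_\alpha/\epsilon$ for $\alpha\le k$. For $s$ near $s^\circ$, encode the $\sigma_\alpha$ independently as sums $\sum_{j=1}^{10}\zeta_{\alpha j}$. On interval $(\alpha,j)$ use the piece with

$$s'=s^\circ+\epsilon(\zeta_{\alpha j}-\tfrac12)u_\alpha,$$

where $u_\alpha$ is the $\alpha$th coordinate vector. The resulting curve is smooth and has moments exactly $s$. Its values at three times depend on at most three of the $\zeta_{\alpha j}$, which proves the last assertion. □

To prove the theorem, let $Q$ be the law of $(m,d)$, where $d$ has the prescribed density and $m$ is independent and uniform on a cube. Put

$$s_\tau(m,d)=(m,\;D\Phi_\tau D+mm^T).$$

By compactness, the support of $Q$ can be partitioned, up to a null set, into finitely many cells of positive probability, each mapped by $s_\tau$ into one neighborhood from Lemma 2 for all small $|\tau|$.

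Let $h=(h_1,\dots,h_r)^T$, with $h_1=1$, be a basis of the polynomials of degree at most three modulo those vanishing on the image of $s_0$. On each cell, the matrix $\int h(s_\tau)h(s_0)^TdQ$ is positive definite at $\tau=0$, because $Q$ has a density. Hence there are vectors $\beta_\tau\to0$, with $\beta_0=0$, such that on the cell

$$\int h(s_\tau)\,dQ_\tau=\int h(s_0)\,dQ,\qquad dQ_\tau=\{1+\beta_\tau^Th(s_0)\}\,dQ .$$

For small $|\tau|$, the measure $Q_\tau$ is positive and gives each cell its original mass. By Lemma 1, the equality extends to every polynomial of degree at most three.

Draw $(m,d)$ from $Q_\tau$, and draw $x$ from the law $K_{s_\tau(m,d)}$ belonging to its cell. Put $f=\pm Ax$, with an independent fair sign. Then (1) holds with $M=\pm Am$, $z=\pm D^{-1}(x-m)$ and correlation matrix $\Phi_\tau$. Lemma 2 and the matching of cubic polynomials give (iii). Properties (i) and (ii) hold by construction. □

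### A.2. Tangent hyperplanes for Theorem 2.

Regard $\nu$ as the linear functional on quartic forms in $d$ with $\nu[d_ad_bd_cd_l]=\nu_{abcl}$. Then $F(B,\Phi,\nu)$ is the functional $g\mapsto\nu[g(BD\Phi DB^T)]$ on quadratic forms $g$.

In this subsection $\Phi$ and $\nu$ may be complex. The matrix $\Phi$ is symmetric, with unit diagonal and no zero entries. Let $I_\Phi$ be the space of quadratic forms vanishing on $V_\Phi$. In the coordinates $\gamma_{ab}=C_{ab}/\Phi_{ab}$, it is spanned by the $2\times2$ minors of $\gamma$.

At $B=I$, tangent vectors to the set of matrices with unit columns are matrices $X$ with zero diagonal. Write the change in $\Phi_{ab}$ as $\Phi_{ab}\psi_{ab}$, with $\psi$ symmetric and $\psi_{aa}=0$. Let $\dot C$ be the resulting change in $C=D\Phi D$, and define

$$\mathcal J(X,\psi)(g)=\nu[\nabla g(C)\cdot\dot C],\qquad g\in I_\Phi.$$

The map $g\mapsto g(D\Phi D)$ is onto the quartic forms and has kernel $I_\Phi$. It follows that the differential $dF$ is injective exactly when $\mathcal J$ is injective. The annihilator of the image of $dF$ is

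$$\mathcal N=\{g\in I_\Phi:\ \mathcal J(X,\psi)(g)=0\text{ for all }X,\psi\}.$$

Associate with $g$ the quartic form $h_g(x)=g(xx^T)$. We will use the following fact.

(S) *If $B$ is nonsingular, $\Phi$ has no zeros, and $g(BD\Phi DB^T)=0$ for all diagonal $D$, then $\nabla h_g$ vanishes at every column $b_a$ of $B$.*

To see this, differentiate with respect to $d_c$ at the $a$th coordinate vector. This gives $\nabla g(b_ab_a^T)\cdot(b_ab_c^T+b_cb_a^T)=0$ for every $c$, and the $b_c$ form a basis.

In particular, for $g\in I_\Phi$ the quartic $h_g$ is singular at the coordinate points of complex projective space. Call $g$ *nodal* if $h_g$ has no other singular points and its Hessian in the affine chart at each coordinate point is nonsingular.

**Lemma 3.** *Let $q\ge4$. Outside the zero set of a nonzero polynomial in $(\Phi,\nu)$, the map $\mathcal J$ is injective and $\mathcal N$ contains a nodal form.*

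*Proof.* It suffices to find one such pair. Near that pair, $\mathcal J$ remains injective, so $\mathcal N$ varies continuously. Nodality persists, by the inverse function theorem near the coordinate points and by compactness elsewhere. The set of pairs with both properties thus has an interior point. It is constructible by Chevalley's theorem, and therefore contains the complement of a complex algebraic hypersurface.

Take $\Phi_{ab}=1/2$ for all $a\ne b$, and put $x_{ab}=X_{ab}/2$. Subtract $u_ad_b+u_bd_a$ from $\dot C_{ab}/\Phi_{ab}$, where $u_a=\sum_lX_{al}\Phi_{al}d_l$. The subtracted direction is tangent to $V_\Phi$ and does not affect $\mathcal J$. What remains is $v_{aa}=0$ and, for $a\neq b$,

$$v_{ab}=\psi_{ab}d_ad_b+d_b\ell_{ab}+d_a\ell_{ba},\qquad \ell_{ab}=3x_{ab}d_b+\sum_{l\ne a,b}x_{al}d_l .$$

Applying $\mathcal J$ to the minors of $\gamma$ shows that every vector in its kernel satisfies, for distinct indices,

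$$\nu[v_{ab}d_ad_b]=0, \tag{A.1}$$

$$\nu[v_{ab}d_ad_c+v_{ac}d_ad_b-v_{bc}d_a^2]=0, \tag{A.2}$$

$$\nu[v_{ab}d_cd_l+v_{cl}d_ad_b-v_{ac}d_bd_l-v_{bl}d_ad_c]=0. \tag{A.3}$$

*Choice of the quartic.* Choose a symmetric matrix $\lambda$ with zero diagonal and row sums $\Lambda_a$, subject to two requirements. All its principal minors of order at least two must be nonzero, and the system

$$\{(q-1)\lambda_{ab}-\Lambda_a\}t_a+\{(q-1)\lambda_{ab}-\Lambda_b\}t_b=0,\qquad a<b, \tag{A.4}$$

must have only the solution $t=0$.

Both requirements are Zariski open, so it is enough to meet them separately. The first holds when all off-diagonal entries equal one. For the second, take zero row sums and nonzero off-diagonal entries, so that (A.4) becomes $t_a+t_b=0$ for all $a<b$. Such a matrix exists for $q\ge4$: take a generic linear combination of four-cycles with alternating weights $\pm1$.

Put $g=\sum_{a<b}\lambda_{ab}(\gamma_{ab}^2-\gamma_{aa}\gamma_{bb})$. Then

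$$h_g(y)=3\sum_{a<b}\lambda_{ab}y_a^2y_b^2,\qquad \frac{\partial h_g}{\partial y_a}=6y_a\sum_b\lambda_{ab}y_b^2 .$$

A singular point with two or more nonzero coordinates would make a principal submatrix of $\lambda$ singular. At the $a$th coordinate point, the Hessian is diagonal with entries $6\lambda_{ab}\neq0$. Hence $g$ is nodal.

*Choice of $\nu$.* For distinct indices and $\epsilon\ne0$, set

$$\nu_{abcl}=1,\qquad\nu_{aabc}=\epsilon,\qquad\nu_{aabb}=\nu_{aaaa}=0,\qquad\nu_{abbb}=\epsilon\,\frac{\lambda_{ab}-\Lambda_a}{3\lambda_{ab}}.$$

This array need not consist of moments, since it serves only to show that an algebraic condition can be met. With $r_a=\sum_{l\ne a}x_{al}$, the left side of (A.1) is

$$\epsilon\left(r_a-\frac{\Lambda_ax_{ab}}{\lambda_{ab}}+r_b-\frac{\Lambda_bx_{ba}}{\lambda_{ab}}\right). \tag{A.5}$$

Multiplying by $\lambda_{ab}$ and summing over $a<b$ gives $\epsilon\sum_a(\Lambda_ar_a-\Lambda_ar_a)=0$. Thus $g\in\mathcal N$.

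*Injectivity.* Put $\chi=\epsilon\psi$. Divide (A.1) by $\epsilon$, multiply (A.3) by $\epsilon$, and let $\epsilon\to0$. The limiting system in $(x,\chi)$ says that the parenthesis in (A.5) vanishes and that

$$\chi_{ab}+\chi_{ac}-\chi_{bc}+2(r_a-x_{ab}-x_{ac})=0,\qquad \chi_{ab}+\chi_{cl}=\chi_{ac}+\chi_{bl}. \tag{A.6}$$

By the second set of equations, $\chi_{ab}+\chi_{ac}-\chi_{bc}$ is unchanged when $b$ or $c$ is replaced by another index, and so depends only on $a$. By the first set, the same is true of $x_{ab}+x_{ac}$. Since $q\ge4$, it follows that $x_{ab}=t_a$ does not depend on $b$.

The vanishing of (A.5) now reduces to (A.4), so $x=0$. Finally, adding $\chi_{ab}+\chi_{ac}=\chi_{bc}$ and $\chi_{ab}+\chi_{bc}=\chi_{ac}$ gives $\chi_{ab}=0$. The limiting system has full column rank, and so $\mathcal J$ is injective for small $\epsilon\ne0$. □

### A.3. Proof of Theorem 2.

We use three facts about semialgebraic sets (Bochnak, Coste, and Roy, 1998, Sections 2.8 and 2.9). Each is a finite disjoint union of smooth semialgebraic manifolds. Semialgebraic maps do not increase dimension. The frontier $\overline U\setminus U$ of a nonempty set $U$ has smaller dimension than $U$.

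Let $k=\dim\Xi$. Nonsingular matrices act on $\Xi$ by multiplying $B$ on the left, renormalizing its columns, and absorbing the scale factors into $\nu$. The map $F$ is equivariant for this action and the corresponding linear action on tensors. In particular, injectivity of $dF$ does not depend on $B$.

Let $\Xi_0$ consist of the triples for which $\Phi$ has a zero or the polynomial of Lemma 3 vanishes. Then $\dim\Xi_0<k$, and $F$ is an immersion off $\Xi_0$. Let $\mathcal Y_0$ be the union of

(a) the set $F(\Xi_0)$;

(b) the strata of $F(\Xi)$ of dimension below $k$, and the frontiers of all its strata;

(c) the limits of $F(\xi_j)$ along sequences $\xi_j$ with no accumulation point in $\Xi$.

These sets have dimension below $k$. For (c), make $\Xi$ bounded by replacing $\nu$ with $\nu/(1+\|\nu\|)$; the limits then form the projection of the frontier of the graph of $F$. Since $F$ is an immersion off $\Xi_0$, the set $F^{-1}(\mathcal Y_0)$ also has dimension below $k$.

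Take $\xi=(B,\Phi,\nu)$ outside this set, and suppose that $F(\xi')=F(\xi)$ for some $\xi'=(B',\Phi',\nu')\in\Xi$. By (a), $F$ is an immersion at both points, and $\Phi'$ has no zeros. By (b), $F(\Xi)$ is a smooth manifold of dimension $k$ near their common image. The two differentials therefore have the same image.

Let $g\in\mathcal N$ be a nodal form for $(\Phi,\nu)$. The form $C\mapsto g(B^{-1}CB^{-T})$ annihilates the image of $dF$ at $\xi$, and hence at $\xi'$. Varying $\nu'$ alone gives

$$g\{(B^{-1}B')D\Phi'D(B^{-1}B')^T\}=0\qquad\text{for all diagonal }D.$$

By (S), every column of $B^{-1}B'$ is a singular point of $h_g$, and so lies on a coordinate axis. Both $B$ and $B'$ are nonsingular with unit columns, so $B'=B$ after relabeling. Formula (6), applied in the basis $B$, gives $\Phi'=\Phi$. Then $\nu'=\nu$, because $\Phi$ has no zeros.

Together with (c), this proves the following property for almost every $\xi$.

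(U) *The differential of $F$ at $\xi$ is injective, and every sequence in $\Xi$ with $F(\xi_j)\to F(\xi)$ approaches the finite set of relabelings of $\xi$.*

By equivariance, (U) depends only on $(\Phi,\nu)$. Let $\mathcal E_q$ be the set of pairs for which it fails. This is a null set by Fubini's theorem.

For (i), two models with the same law of four visits have the same $\Gamma$. They can therefore be given the same $O$ and $L$, and they have the same $W$. By (U), their parameters $(B,\Phi)$ agree up to relabeling, and $A=OB$.

For (ii), the estimator does not depend on the orthonormal basis chosen for the leading eigenspace. Since $\Gamma$ has rank $q$, the basis can be chosen smoothly near $\Gamma$. Then $(\hat O,\hat W)$ is locally a smooth function of the sample means of $Z_1$, $Z_2$ and $Z_1\otimes Z_2$, all of which have finite variances.

Any $\xi'$ that fits $\hat W$ at least as well as $\xi$ satisfies $\|F(\xi')-W\|\le2\|\hat W-W\|$. By (U), when $\hat W$ is close to $W$, such a point lies after relabeling in a small neighborhood of $\xi$ on which $F$ is an embedding. Nearest-point projection onto a smooth embedded manifold is locally well defined and smooth. The central limit theorem and the delta method complete the proof. □

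### A.4. Proof of Theorem 3.

We first apply the procedure to the exact moments $n^{-1}\sum_iS_i^{\otimes k}$, $k\le4$, with the thresholds replaced by tests for equality to zero. The construction of Section 3 then yields the matrices $C_i$ in (5) exactly.

Let $\mathcal I$ be the space of quadratic forms $g$ for which $g(BD\Phi DB^T)$ vanishes identically. Quartic forms in $d$ have dimension $\binom{q+3}{4}$. Since $d$ has a density, each new point almost surely lowers the dimension of the space of quartics vanishing at all preceding points, until that space is zero. Thus, for $n\ge\binom{q+3}{4}$, the kernel of $g\mapsto n^{-1}\sum_ig(C_i)^2$ is almost surely $\mathcal I$. The same holds for its limit $E\{g(C)^2\}$.

Next consider $\mathcal T=\{X:\partial_X\mathcal I\subset\mathcal I\}$, the kernel of the map in Step 2. Work in coordinates in which $B=I$. Diagonal matrices belong to $\mathcal T$, because diagonal scalings preserve $V_\Phi$.

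Conversely, let $X\in\mathcal T$, and put $\dot C=XC+CX^T$ and $u_a=\sum_lX_{al}\Phi_{al}d_l$. For $a\ne b$, apply $\partial_X$ to $C_{ab}^2-\Phi_{ab}^2C_{aa}C_{bb}$ if $\Phi_{ab}\ne0$, and to $C_{ab}C_{bb}$ otherwise. In either case,

$$\dot C_{ab}-\Phi_{ab}(u_ad_b+u_bd_a)=0\qquad\text{for all }d.$$

The coefficient of $d_b^2$ is $X_{ab}(1-\Phi_{ab}^2)$, so $X_{ab}=0$. In the original coordinates, therefore,

$$\mathcal T=\{BDB^{-1}:D\text{ diagonal}\}.$$

This space has dimension $q$, and the random element in Step 3 almost surely has distinct real eigenvalues. Step 3 returns $B$ up to relabeling, and Step 4 returns $\Phi$.

Now return to the estimated moments. Given the subjects, the block statistics are independent and unbiased for $S_i^{\otimes k}$. Their second moments are finite by Hölder's inequality. Their averages therefore differ from the exact moments by $O_p\{(nN)^{-1/2}\}$.

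By the strong law, the exact moments for $n\ge\binom{q+3}{4}$, together with their limit, almost surely form a compact set. On this set, the nonzero eigenvalues and singular values used above, the denominators, and the nonzero values of $\mathrm{ave}(C^*_{ab})$ are bounded away from zero. Since $\delta\to0$ and $(nN)^{-1/2}/\delta\to0$, both thresholds make the correct decisions with probability tending to one.

On that event, each step is Lipschitz in a neighborhood of the compact set: it is a spectral projection with a gap, the computation of simple real eigenvectors, or a smooth algebraic operation. The error in $(\hat A,\hat\Phi)$ is consequently $O_p\{(nN)^{-1/2}\}$. □
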